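# The Complexity of Conservative Extensions for Sub-Boolean Fragments of $\mathcal{ALC}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deciding whether one TBox is a deductive conservative extension of another is 2EXPTIME-complete for $\mathcal{ALC}$ and EXPTIME-complete for $\mathcal{EL}$. We study this problem for the fragments of $\mathcal{ALC}$ that keep both quantifiers and restrict the Boolean operators, in the TBoxes and in their consequences. It is EXPSPACE-complete if every operator depends on at most one argument. It is undecidable for every other set of monotone operators and for every other set of affine operators, and in particular for the logic $\mathcal{FLE}$. This gives a complete classification of the operator sets that contain both constants. For the sets that remain, we show 2EXPTIME-hardness.

## 1 Introduction

Satisfiability with respect to general axioms is EXPTIME-complete for $\mathcal{ALC}$, and removing Boolean operators does little to change this. Meier and Schneider [15] proved that every set of operators makes the problem either trivial or intractable. They later raised all their lower bounds to EXPTIME [16], where these meet the upper bound. The reason for this collapse is that axioms with fresh symbols can simulate the missing operators. The conclusion of [15] asks for classifications of further decision problems, and subsumption was taken up in [14].

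The simulations add axioms without changing the consequences over the old vocabulary, that is, they are *conservative extensions*. Recognising conservative extensions is a central task in ontology design [2]. It is 2EXPTIME-complete for $\mathcal{ALC}$ [5], $\mathcal{ALCQI}$ [11] and $\mathcal{ELI}$ [8], and EXPTIME-complete for $\mathcal{EL}$ [12]. Undecidability is known for the much stronger logic $\mathcal{ALCQIO}$ [11]. It is also known for variants that compare models [11, 12] or answers to conjunctive queries [3] instead of entailed axioms.

This paper shows that the collapse found for satisfiability does not extend to conservativity. Removing operators can make the problem undecidable, and removing more of them can make it decidable again. Our framework is Post's lattice [21], which underlies the classifications in [7, 10, 15, 16]; see [1] for a recent survey. Both quantifiers are always available. Deciding conservativity is

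- EXPSPACE-complete whenever every operator depends on at most one argument,
- undecidable whenever some operator depends on several arguments, and the operators are all monotone or all affine,
- 2EXPTIME-hard in all other cases.

If $\top$ and $\bot$ are present, the last case consists of $\mathcal{ALC}$ alone, and the classification is complete. We know of no published result on conservativity for the fragments in the first two cases.

## 2 Preliminaries

*Description Logic.* Let $B$ be a finite set of Boolean operators. The *$B$-concepts* are given by
$$C ::= A \mid o(C,\dots,C) \mid \exists R.C \mid \forall R.C,$$
where $A$ is an atomic concept, $R$ is a role and $o\in B$. The semantics is standard: operators act pointwise, and $\exists R.C$ (resp. $\forall R.C$) holds at an individual if some (resp. every) $R$-successor satisfies $C$. We write $\bigwedge$ and $\bigvee$ for iterated $\sqcap$ and $\sqcup$. A *$B$-axiom* is an inclusion $C\sqsubseteq D$ between $B$-concepts, and a *$B$-TBox* is a finite set of $B$-axioms. We denote satisfiability of a $B$-TBox by $\mathrm{TSAT}(B)$, and satisfiability of a $B$-concept with respect to a $B$-TBox by $\mathrm{TCSAT}(B)$. Our subject is the following problem.

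> **Conservative extension $\mathrm{CE}(B)$:** Given $B$-TBoxes $\mathcal T_1\subseteq\mathcal T_2$, let $\Sigma$ be the set of atomic concepts and roles in $\mathcal T_1$. Is every $B$-axiom over $\Sigma$ that follows from $\mathcal T_2$ also a consequence of $\mathcal T_1$?

A counterexample is called a *witness*. We assume that $\Sigma$ contains an atomic concept. Whenever we specify $\Sigma$, we tacitly add tautologies to $\mathcal T_1$ so that all its symbols occur.

*Complexity Theory.* We write $\le$ for polynomial-time many-one reducibility. A *domino system* is a finite set $\Theta$ of tiles with a horizontal and a vertical matching relation. We use three known facts.

- **(F1)** Given a domino system, two tiles and $n$ in unary, it is EXPSPACE-complete to decide whether some rectangle of width $2^n$ has a tiling with the given tiles in its first and last cell [4].
- **(F2)** It is undecidable whether a domino system tiles the torus $\mathbb Z_n\times\mathbb Z_n$ for some $n\ge1$ [6].
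- **(F3)** It is undecidable whether a deterministic two-counter machine halts when started with empty counters [18].

*Boolean operators.* The *clone* $[B]$ is the set of functions obtained from $B$ and the projections by composition. Exactly seven clones contain both constants [21]. Here $\oplus$ is exclusive or.

| Clone | Description | Base |
|---|---|---|
| $\mathsf{BF}$ | all functions | $\{\sqcap,\sqcup,\neg,\top,\bot\}$ |
| $\mathsf M$ | monotone functions | $\{\sqcap,\sqcup,\top,\bot\}$ |
| $\mathsf L$ | affine functions | $\{\oplus,\top,\bot\}$ |
| $\mathsf E$ | conjunctions and constants | $\{\sqcap,\top,\bot\}$ |
| $\mathsf V$ | disjunctions and constants | $\{\sqcup,\top,\bot\}$ |
| $\mathsf N$ | functions depending on at most one argument | $\{\neg,\top,\bot\}$ |
| $\mathsf I$ | projections and constants | $\{\top,\bot\}$ |

*Auxiliary results.* The first lemma collects the simulations from [15, 16].

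**Lemma 1.** *From an $\mathcal{ALC}$-TBox $\mathcal T$ one can compute in polynomial time a $\{\top,\bot\}$-TBox whose models, after forgetting its fresh symbols, are exactly the models of $\mathcal T$.*

*Proof.* Eliminate $\sqcup$ and define a fresh name for each subconcept. For each Boolean definition take a fresh role $R$. Replace $A\equiv\neg A_1$ by $A_1\equiv\exists R.\top$ and $A\equiv\forall R.\bot$. Replace $A\equiv A_1\sqcap A_2$ by
$$A\sqsubseteq A_1,\quad A\sqsubseteq A_2,\quad A_1\sqsubseteq\exists R.\top,\quad A_2\sqsubseteq\forall R.A_2,\quad \exists R.A_2\sqsubseteq A.$$
The new axioms imply the definition. Conversely, they hold in any model of the definition if $R$ is the identity on $A_1$. ∎

So if $\top,\bot\in B$, a reduction to $\mathrm{CE}(B)$ may use arbitrary $\mathcal{ALC}$-axioms in $\mathcal T_2\setminus\mathcal T_1$. This does not apply to $\mathcal T_1$, whose fresh symbols would become available to witnesses.

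The next two lemmata adapt Lewis's replacement of constants [10] and the contraposition argument in [16].

**Lemma 2.** *For every $B$, $\mathrm{CE}(B\cup\{\top,\bot\})\le\mathrm{CE}(B)$.*

*Proof.* Obtain $\mathcal T_i'$ from $\mathcal T_i$ by replacing $\top,\bot$ with fresh atomic concepts $T,F$ and adding
$$A\sqsubseteq T,\quad \exists R.T\sqsubseteq T,\quad T\equiv\forall R.T,\quad o(T,\dots,T)\sqsubseteq T,$$
$$F\sqsubseteq A,\quad F\sqsubseteq\forall R.F,\quad F\equiv\exists R.F,\quad F\sqsubseteq o(F,\dots,F)$$
for all $A,R$ in $\mathcal T_i$ and all $o\in B$. For a $B$-axiom $\alpha$ over $\Sigma\cup\{T,F\}$, let $\alpha^\circ$ result from replacing $T,F$ with $\top,\bot$. It suffices to show that $\mathcal T_i'\models\alpha$ iff $\mathcal T_i\models\alpha^\circ$.

For "$\Rightarrow$", expand a model of $\mathcal T_i$ by making $T$ universal and $F$ empty. For "$\Leftarrow$", take a model of $\mathcal T_i'$ that violates $\alpha$. By induction, it satisfies $F\sqsubseteq C\sqsubseteq T$ for all $B$-concepts $C$ over the symbols of $\mathcal T_i'$. Hence $\alpha$ fails at an instance of $T\sqcap\neg F$. These instances are closed under successors along the roles of $\mathcal T_i$. The restriction to them is a model of $\mathcal T_i$ that violates $\alpha^\circ$. ∎

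**Lemma 3.** *$\mathrm{CE}(\{\sqcap,\top,\bot\})\le\mathrm{CE}(\{\sqcup,\top,\bot\})$.*

*Proof.* Let $C^d$ result from $C$ by exchanging $\sqcap$ with $\sqcup$, $\top$ with $\bot$, and $\exists$ with $\forall$. Complementing all atomic concepts turns the models of $C\sqsubseteq D$ into those of $D^d\sqsubseteq C^d$. Apply this translation to the TBoxes and the witnesses. ∎

## 3 Known Complexity Results

The classification begun in [15] has the following final form.

**Theorem 4 ([16]).** *$\mathrm{TSAT}(B)$ is EXPTIME-complete if $[B]$ contains $\neg$ or both constants. $\mathrm{TCSAT}(B)$ is EXPTIME-complete if $[B]$ contains $\neg$ or $\bot$. In all other cases these problems are trivial.*

For conservativity, the top of the lattice is known.

**Theorem 5 ([5]).** *$\mathrm{CE}(\{\sqcap,\sqcup,\neg,\top,\bot\})$ is 2EXPTIME-complete.*

Bounds for satisfiability transfer along inclusions of clones. This argument is not available for $\mathrm{CE}$, because more operators also mean more witnesses. For example, let $\mathcal T_1$ consist of tautologies over $\{A_1,A_2,A_3\}$, and let $\mathcal T_2$ express $A_1\sqcap A_2\sqcap A_3\sqsubseteq\bot$ via Lemma 1. There is a conjunctive witness. There is no affine one, since a non-valid affine axiom excludes at least two of the eight truth assignments.

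## 4 Complexity Results for CE

We first treat the six other bases from the table and then pass to arbitrary sets of operators.

*Main results.*

**Theorem 6.**

1. *If $[B]\subseteq\mathsf N$, then $\mathrm{CE}(B)$ is in EXPSPACE.*
2. *$\mathrm{CE}(\{\top,\bot\})$ and $\mathrm{CE}(\{\neg,\top,\bot\})$ are EXPSPACE-hard.*
3. *$\mathrm{CE}(\{\sqcap,\top,\bot\})$ and $\mathrm{CE}(\{\sqcup,\top,\bot\})$ are undecidable.*
4. *$\mathrm{CE}(\{\sqcap,\sqcup,\top,\bot\})$ is undecidable.*
5. *$\mathrm{CE}(\{\oplus,\top,\bot\})$ is undecidable.*

*Parts 3–5 hold even if $\mathcal T_1$ uses only one role.*

*Proof.* See Lemmas 9, 10, 12, 13 and 14, respectively. The second half of Part 3 follows by Lemma 3. ∎

As for satisfiability [15], the choice of base does not matter.

**Lemma 7.** *If $[B_1]=[B_2]$, then $\mathrm{CE}(B_1)\le\mathrm{CE}(B_2)$.*

*Proof.* Give each non-atomic subconcept a fresh name, and define it from the names of its immediate subconcepts. Express each operator by a fixed $B_2$-formula, using an atomic concept of $\Sigma$ for dummy arguments. Replace both sides of each axiom by their names, and let the new $\mathcal T_i$ contain the definitions for the subconcepts of the old $\mathcal T_i$.

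The consequences over $\Sigma$ are unchanged. Every name added to $\mathcal T_1$ is equivalent, under both new TBoxes, to a $B_1$-concept over $\Sigma$. Hence witnesses translate in both directions. ∎

**Corollary 8.** *Let $B$ be a finite set of Boolean operators.*

1. *If $[B]\subseteq\mathsf N$, then $\mathrm{CE}(B)$ is EXPSPACE-complete.*
2. *If $[B]\not\subseteq\mathsf N$, and $[B]\subseteq\mathsf M$ or $[B]\subseteq\mathsf L$, then $\mathrm{CE}(B)$ is undecidable.*
3. *Otherwise $\mathrm{CE}(B)$ is 2EXPTIME-hard. It is 2EXPTIME-complete if $[B]=\mathsf{BF}$.*

*Proof.* The clone $[B\cup\{\top,\bot\}]$ is $\mathsf I$ or $\mathsf N$ in the first case, one of $\mathsf E,\mathsf V,\mathsf M,\mathsf L$ in the second, and $\mathsf{BF}$ in the third. Apply Theorems 5 and 6 with Lemmas 2 and 7. ∎

Part (1) includes $B=\emptyset$, where satisfiability is trivial. Part (2) includes $\mathcal{FLE}$, which is given by $B=\{\sqcap,\top\}$. This logic lies between $\mathcal{EL}$ and $\mathcal{ALC}$, and the problem is decidable for both of them [5, 12]. Since a proposed witness can be checked, Part (2) also implies that these fragments admit no computable bound on the size of smallest witnesses.

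### Proofs of the main results.

A *string* is a concept that consists of a sequence of quantifiers followed by a literal or a constant, its *ending*.

**Lemma 9.** *If $[B]\subseteq\mathsf N$, then $\mathrm{CE}(B)$ is in EXPSPACE.*

*Proof.* Push negations inwards. A witness then amounts to two strings $C,D$ over $\Sigma$ such that $C\sqcap D$ is satisfiable w.r.t. $\mathcal T_1$ but not w.r.t. $\mathcal T_2$. The only restriction is that the ending of $C$ and the negated ending of $D$ are equivalent to quantifier-free $B$-concepts.

Fix $\mathcal T\in\{\mathcal T_1,\mathcal T_2\}$ and write $\forall$ as $\neg\exists\neg$ in it. The *type* of an individual is the set of subconcepts of $\mathcal T$ that it satisfies. Let $\mathrm{Tp}(C,D)$ be the set of types of instances of $C\sqcap D$ in models of $\mathcal T$. The set $\mathrm{Tp}(\top,\top)$ is computable in exponential time. Write $t\to_Rt'$ if $t$ contains each subconcept $\exists R.E$ of $\mathcal T$ with $E\in t'$. Let $C^-$ be $C$ without its first quantifier, or $\top$ if $C$ has none.

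The *demands* of $(t,C,D)$ are the existential restrictions in $t$, together with those of $C,D$ that start with $\exists$. We have $t\in\mathrm{Tp}(C,D)$ iff the following conditions hold.

- The type $t$ lies in $\mathrm{Tp}(\top,\top)$ and satisfies those of $C,D$ that have no quantifier.
- For each demand $\exists R.E$ there is $t'\in\mathrm{Tp}(C',D')$ with $t\to_Rt'$, and with $E\in t'$ if the demand comes from $t$. Here $C'=C^-$ if $C$ is this demand or starts with $\forall R$, and $C'=\top$ otherwise. The string $D'$ is defined in the same way.

Necessity is clear. For sufficiency, take disjoint models for the demands and attach them to a new root whose atomic concepts are those in $t$. The root has type $t$, so it satisfies the axioms, and it is an instance of $C\sqcap D$.

Thus the triple $(\mathrm{Tp}(C,D),\mathrm{Tp}(C,\top),\mathrm{Tp}(\top,D))$ can be computed in exponential time from the triple for $(C^-,D^-)$ and the outermost quantifier or ending of each string. Now guess the two strings from the inside out. Each stays $\top$ for some rounds, is then set to a permitted ending, and receives one quantifier in every later round. Store only the current triples for $\mathcal T_1$ and $\mathcal T_2$, and which strings have been started. This finds a witness in nondeterministic exponential space, and Savitch's theorem applies. ∎

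**Lemma 10.** *$\mathrm{CE}(\{\top,\bot\})$ and $\mathrm{CE}(\{\neg,\top,\bot\})$ are EXPSPACE-hard.*

*Proof.* Take an instance of (F1). In the manner of [17], consider a nondeterministic automaton that accepts the words over $\Theta$ that do *not* list a solution row by row. It stores the current column and the previous tile. It may also guess a cell and store its tile and column, in order to compare it with the next cell in that column. We may assume that every state has a successor for every letter.

The states are bit vectors of polynomial length. Initial states, final states and $t$-transitions are described by propositional formulae $\varphi_{\rm in},\varphi_{\rm fin},\varphi_t$ that are computable in polynomial time.

Let $\mathcal T_1$ consist of tautologies over $\Sigma=\{A,A'\}\cup\{R_t\mid t\in\Theta\}$. For all tiles $t$ and bit positions $i$, the TBox $\mathcal T_2$ adds
$$X_i\sqsubseteq\forall R_t.Y_i,\qquad \neg X_i\sqsubseteq\forall R_t.\neg Y_i,\qquad K\sqsubseteq\forall R_t.(K\sqcap\varphi_t(\bar Y,\bar X)),$$
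$$\neg A'\sqsubseteq O\sqcup(K\sqcap\varphi_{\rm in}(\bar X)),\qquad K\sqcap A\sqsubseteq\varphi_{\rm fin}(\bar X),\qquad O\sqsubseteq\neg A\sqcap\forall R_t.O.$$
Every path from an instance of $\neg A'$ to an instance of $A$ carries an accepting run. So if $t_1\cdots t_k$ is rejected, then $\exists R_{t_1}.\cdots\exists R_{t_k}.A\sqsubseteq A'$ is a witness.

Now let all words be accepted, and let $C\sqcap D$ be a satisfiable conjunction of two strings over $\Sigma$. Build a tree by tracing both strings from the root:

- A string $\exists R.E$ creates an $R$-successor and continues there as $E$.
- A string $\forall R.E$ continues as $E$ at the $R$-successor created by the other string, if there is one, and stops otherwise.
- A literal prescribes the value of one atomic concept at one individual.

The strings traced at any one individual are jointly satisfiable. Hence the root satisfies $C\sqcap D$ as soon as at most two consistent prescriptions are respected. Make $A$ as small and $A'$ as large as they permit. Then $A$ and $\neg A'$ have at most two instances in total.

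If $A$ is empty, make $O$ universal and the other new concepts empty. If $\neg A'$ is empty, make all new concepts empty. Otherwise there is exactly one instance $x$ of $\neg A'$ and one instance $y$ of $A$. Let $O$ be empty and let $K$ be the subtree at $x$. Use $\bar X$ to label this subtree with runs that start in an initial state at $x$ and, if $y\in K$, reach a final state at $y$. Let $\bar Y$ copy the parent's $\bar X$ throughout the tree. Each case yields a model of $\mathcal T_2$, so there is no witness. ∎

The two monotone reductions compare the answers of two parties who do not see each other's questions. This source of undecidability is familiar from games with incomplete information [19, 20].

Fix a domino system. Let $Q=\{0,1\}^2$ and $\Gamma=Q\uplus\Theta$. *Tables* are defined inductively: $\{t\}$ is a table for each $t\in\Theta$, and $\bigcup_{a\in Q}aU_a$ is a table if all $U_a$ are. A *prefix* of a table is a prefix of one of its words. For any set $U$ of words, put $U_u=\{w\mid uw\in U\}$. For words of equal length $k$, put $u\bowtie v=u_1v_1\cdots u_kv_k$.

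Let $\langle x,y\rangle\in Q^n$ be the word whose two tracks have their only $1$ at positions $x,y\in\mathbb Z_n$, respectively. We can construct a DFA, with initial state $s_0$ and transition function $\delta$, that accepts exactly the nonempty words $u\bowtie v$ with one of the following properties.

1. Exactly one of $u_k,v_k$ is a tile, or $k=1$ and both are.
2. We have $u=\langle x,y\rangle t$ and $v=\langle x',y'\rangle t'$, and either the two cells are equal and $t\ne t'$, or they are adjacent on the torus and the tiles do not match.

Tables $U,V$ *clash* if $u\bowtie v$ is accepted for some equally long prefixes $u$ of $U$ and $v$ of $V$.

**Lemma 11.** *If $U,V$ do not clash, then all their words have the same length. It is undecidable whether such a pair exists.*

*Proof.* By Property 1, all words of a non-clashing pair have the same length $n+1\ge2$. So both tables describe maps $Q^n\to\Theta$. By Property 2, these maps agree on the words $\langle x,y\rangle$ and define a tiling of the torus. Conversely, a tiling extended arbitrarily to $Q^n$ gives a table that does not clash with itself. Apply (F2). ∎

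**Lemma 12.** *$\mathrm{CE}(B)$ is undecidable for $B=\{\sqcap,\top,\bot\}$.*

*Proof.* For all states $s$ and all $a\in\Gamma$, let $\mathcal T_1$ contain
$$\top\sqsubseteq\exists R.\top,\qquad Z_s\sqcap P_a\sqsubseteq\forall R.Z_{\delta(s,a)},\qquad Z_s\sqsubseteq\bot\ \text{ if $s$ is accepting}.$$
The TBox $\mathcal T_2$ adds
$$\exists R.P_t\sqsubseteq X\ \ (t\in\Theta),\qquad \bigwedge_{a\in Q}\exists R.(P_a\sqcap\forall R.X)\sqsubseteq X,\tag{1}$$
$$X\sqcap\forall R.(X\sqcap Z_{s_0})\sqsubseteq\bot.\tag{2}$$
Put $C_{\{t\}}=\exists R.P_t$, and $C_U=\bigwedge_{a\in Q}\exists R.(P_a\sqcap\forall R.C_{U_a})$ for all other tables. Let
$$G_{U,V}=C_U\sqcap\forall R.(C_V\sqcap Z_{s_0}).$$
The axioms (1) entail $C_U\sqsubseteq X$. Hence $\mathcal T_2\models G_{U,V}\sqsubseteq\bot$ for all tables $U,V$.

**Claim.** $G_{U,V}$ is satisfiable w.r.t. $\mathcal T_1$ iff $U,V$ do not clash.

*Proof of Claim.* "$\Rightarrow$": Let $x$ satisfy $C_{U_u}\sqcap\forall R.(C_{V_v}\sqcap Z_s)$, and let $ua$ and $vb$ be prefixes of $U$ and $V$. Follow the existential restriction for $a$ in $C_{U_u}$, and then the one for $b$ in $C_{V_v}$. The individual reached satisfies $\forall R.Z_{\delta(s,ab)}$. If $a,b\in Q$, it also satisfies $C_{U_{ua}}\sqcap\forall R.C_{V_{vb}}$. Iterating along a clash would therefore produce an instance of $\forall R.\bot$, which $\mathcal T_1$ forbids.

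"$\Leftarrow$": Take the tree of all prefixes of the words $u\bowtie v$ with $u\in U$ and $v\in V$. Put each node $wa$ into $P_a$ and $Z_{\delta(s_0,w)}$. Add one individual that is a successor of all leaves and of itself, and put it into $Z_s$ for all non-accepting $s$. No node is an accepted word, so this is a model of $\mathcal T_1$. By induction from the leaves, each node $u\bowtie v$ with $u,v\in Q^*$ satisfies $C_{U_u}\sqcap\forall R.C_{V_v}$. So the root satisfies $G_{U,V}$. ◇

A non-clashing pair thus gives a witness. Suppose now that all pairs clash. We show that the canonical model of $\mathcal T_1$ expands to a model of $\mathcal T_2$.

A *theory* is a set of $B$-concepts over $\Sigma$ that contains $\top$, omits $\bot$, and is closed under conjunction and under consequence w.r.t. $\mathcal T_1$. If $x$ is a theory, then so is $x^\forall=\{E\mid\forall R.E\in x\}$, because $\mathcal T_1\models\forall R.\bot\sqsubseteq\bot$. Let $\mathcal J$ have all theories as its individuals. Put $x$ into $A^{\mathcal J}$ iff $A\in x$. Let $y$ be a successor of $x$ iff $x^\forall\subseteq y$ and $\exists R.E\in x$ for all $E\in y$.

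The theory $x^\forall$ is a successor of $x$, since $\mathcal T_1\models\forall R.E\sqsubseteq\exists R.E$. If $\exists R.E\in x$, then the closure of $x^\forall\cup\{E\}$ is a theory and a successor of $x$, since $\exists R.E\sqcap\forall R.E'$ implies $\exists R.(E\sqcap E')$. By induction,
$$x\in E^{\mathcal J}\iff E\in x$$
for all $B$-concepts $E$ over $\Sigma$. So $\mathcal J\models\mathcal T_1$. Moreover, if $\mathcal T_1\not\models C\sqsubseteq D$, then this axiom fails in $\mathcal J$ at the theory of all consequences of $C$.

Set $X^{\mathcal J}=\bigcup_UC_U^{\mathcal J}$. If $x$ satisfies $\forall R.X$, then $x^\forall$ satisfies $X$, and hence $\forall R.C_U\in x$ for a *single* table $U$. This verifies (1). It also shows that a theory violating (2) would contain some $G_{U,V}$, and hence $\bot$ by the Claim. So $\mathcal J\models\mathcal T_2$, and there is no witness. Lemma 11 concludes the proof. ∎

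With disjunction, a universal restriction no longer commits all successors to one table, so a different argument is needed. We use instead that monotone concepts cannot detect a new successor that lies between two old ones. This is a case of preservation under directed simulations [9].

**Lemma 13.** *$\mathrm{CE}(B)$ is undecidable for $B=\{\sqcap,\sqcup,\top,\bot\}$.*

*Proof.* For all $a\in\Gamma$, let $\mathcal T_1$ contain
$$\top\sqsubseteq\exists R.\top,\quad P_*\sqsubseteq\forall R.P_*,\quad P_*\sqsubseteq P_a,\quad \exists R.N_*\sqsubseteq N_*,\quad N_a\sqsubseteq N_*.$$
Abbreviate $p_a=\bigwedge_{c\in\Gamma\setminus\{a\}}\neg P_c$ and $n_a=\bigwedge_{c\in\Gamma\setminus\{a\}}N_c$. For all tiles $t$ and all non-accepting states $s$, the TBox $\mathcal T_2$ adds
$$\exists R.p_t\sqsubseteq X,\quad \bigwedge_{a\in Q}\exists R.(p_a\sqcap X)\sqsubseteq X,\quad \exists R.n_t\sqsubseteq Y,\quad \bigwedge_{a\in Q}\exists R.(n_a\sqcap Y)\sqsubseteq Y,\tag{3}$$
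$$\exists R.(\neg N_*\sqcap X)\sqcap\exists R.(P_*\sqcap Y)\sqsubseteq\exists R.Z_{s_0},\tag{4}$$
$$Z_s\sqsubseteq\bigvee_{(a,b)}\exists R.(p_a\sqcap n_b\sqcap Z_{\delta(s,ab)}).\tag{5}$$
The disjunction ranges over the pairs in $\Gamma^2$ for which $a,b\in Q$ or $\delta(s,ab)$ is accepting.

For a family $e=(e_a)_{a\in\Gamma}$ of concepts, put $\mathrm{Some}_e(\{t\})=\exists R.e_t$ and $\mathrm{All}_e(\{t\})=\forall R.e_t$. For all other tables put
$$\mathrm{Some}_e(U)=\bigwedge_{a\in Q}\exists R.(e_a\sqcap\mathrm{Some}_e(U_a)),\qquad \mathrm{All}_e(U)=\forall R.\bigvee_{a\in Q}(e_a\sqcap\mathrm{All}_e(U_a)).$$

**Claim.** There is a witness iff some tables $U,V$ do not clash.

*Proof of Claim.* "$\Leftarrow$": Let
$$G^+=\forall R.\mathrm{All}_P(U)\sqcap\exists R.(P_*\sqcap\mathrm{Some}_n(V)),$$
$$G^-=\forall R.\mathrm{All}_{\neg N}(V)\sqcap\exists R.(\neg N_*\sqcap\mathrm{Some}_p(U)).$$
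In negation normal form, $G^+\sqsubseteq\neg G^-$ is a $B$-axiom.

This axiom follows from $\mathcal T_2$. By (3) and (4), an instance of $G^+\sqcap G^-$ has a successor in $Z_{s_0}\sqcap\mathrm{All}_P(U)\sqcap\mathrm{All}_{\neg N}(V)$. Follow a path from there according to (5). If $p_a$ and $P_c$ hold together, then $a=c$, and the same is true of $n_a$ and $\neg N_c$. So the letters chosen in (5) spell prefixes of $U$ and $V$. As these do not clash, no accepting state is reached. The path therefore continues forever with letters from $Q$, contradicting the finiteness of $U$.

The axiom does not follow from $\mathcal T_1$. In the prefix tree of $U$, put each node $wa$ into $P_a$ only. In the prefix tree of $V$, put all nodes into $P_*$, $N_*$ and every $P_a$, and put each node $wb$ into every $N_c$ with $c\neq b$. Add loops at the leaves, and attach both trees to a new root in $N_*$. This is a model of $\mathcal T_1$ whose root satisfies $G^+\sqcap G^-$.

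"$\Rightarrow$": Suppose that all pairs clash, and let $\mathcal I\models\mathcal T_1$ have domain $\Delta$. We define $\mathcal J$ on $\Delta\uplus\Delta^2$. Let $\pi_1,\pi_2$ be the identity on $\Delta$ and the two projections on $\Delta^2$. Interpret $P_*$ and the $P_a$ as preimages under $\pi_1$, and $N_*$ and the $N_a$ as preimages under $\pi_2$. The edges are

- those of $\mathcal I$,
- $(x,y)\to(x',y')$ whenever $x\to x'$ and $y\to y'$ in $\mathcal I$,
- $z\to(x,y)$ whenever $z\to x$ and $z\to y$ in $\mathcal I$, with $x\notin N_*^{\mathcal I}$ and $y\in P_*^{\mathcal I}$.

Both $\pi_i$ preserve edges, and every individual has a successor. Hence $\mathcal J\models\mathcal T_1$.

The pairs $(x,y)$ with $x\notin N_*^{\mathcal I}$ and $y\in P_*^{\mathcal I}$ are closed under successors. For such pairs and all $B$-concepts $C$ over $\Sigma$,
$$x\in C^{\mathcal I}\ \Longrightarrow\ (x,y)\in C^{\mathcal J}\ \Longrightarrow\ y\in C^{\mathcal I}.\tag{6}$$
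For atomic $C$ this holds because $x$ is in no $N$-concept and $y$ is in every $P$-concept. The induction step for quantifiers uses that $x$ and $y$ both have successors. By (6), the new successors of an individual in $\Delta$ affect no existential or universal restriction. A second induction gives $C^{\mathcal J}\cap\Delta=C^{\mathcal I}$. So $\mathcal J$ violates every $B$-axiom over $\Sigma$ that $\mathcal I$ violates.

It remains to expand $\mathcal J$ to a model of $\mathcal T_2$. The axioms (3) hold for
$$X^{\mathcal J}=\pi_1^{-1}\Big(\bigcup_U\mathrm{Some}_p(U)^{\mathcal I}\Big),\qquad Y^{\mathcal J}=\pi_2^{-1}\Big(\bigcup_V\mathrm{Some}_n(V)^{\mathcal I}\Big).$$
Put $z_0$ into $Z_s$ if there is a path $z_0,\dots,z_k$ with $k\geq0$ such that $z_i$ satisfies $p_{a_i}\sqcap n_{b_i}$ for $i\ge1$, the state $\delta(s,a_1b_1\cdots a_kb_k)$ is accepting, and $a_i,b_i\in Q$ for $i<k$. This satisfies (5).

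For (4), let $z$ have successors $z_1$ in $\neg N_*\sqcap X$ and $z_2$ in $P_*\sqcap Y$. Put $x=\pi_1z_1$ and $y=\pi_2z_2$. Then $z\to(x,y)$. This is immediate if $z$ is a pair. If $z\in\Delta$, then $x\notin N_*^{\mathcal I}$ and $y\in P_*^{\mathcal I}$, either by the choice of $z_1,z_2$ or by the definition of the third kind of edge.

In $\mathcal I$, the individuals $x$ and $y$ satisfy $\mathrm{Some}_p(U)$ and $\mathrm{Some}_n(V)$ for some tables $U,V$. Take paths from $x$ and $y$ that spell clashing prefixes. Their product shows that $(x,y)\in Z_{s_0}^{\mathcal J}$. ◇

Now apply Lemmas 1 and 11. ∎

In the affine case we turn reachability in a graph into linear dependence, as in the classical passage from word problems to ideal membership [13]. The main difficulty is that $\mathcal T_1$ needs auxiliary concepts, which a witness could inspect. We therefore give every auxiliary state three encodings whose sum is zero.

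**Lemma 14.** *$\mathrm{CE}(B)$ is undecidable for $B=\{\oplus,\top,\bot\}$.*

*Proof.* We reduce from (F3). Add a third counter as a clock. We may then assume that every step adds one of the vectors $\pm e_1,\pm e_2,e_3$ to the counters, and that at least one of any two consecutive steps adds $e_3$.

*A graph on words.* The alphabet $\Gamma$ now has two kinds of letters. The *control letters* are a letter $\iota$ and the triples $(q,d,r)$, where $q$ is a machine state, $d\in\{\pm e_1,\pm e_2,e_3\}$ and $r\in\mathbb Z_2^3$. The *data letters* are the elements of $\{0,1\}^3$, among them $\beta=(0,0,0)$. For $m\in\mathbb N^3$, the vertex $(q,d,r;m)$ is the infinite word that starts with $(q,d,r)$ and continues with data letters whose $j$-th track is $1^{m_j}0^\omega$. It has an arc

- to $(q',d',r+d';m)$, if $m\equiv r\pmod 2$ and the machine moves from $(q,m)$ to $(q',m+d')$,
- to $(q,d,r;m+d)$, if $m+d\equiv r\pmod 2$ and $m+d\ge0$.

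One further vertex $w_0=\iota\beta^\omega$ has an arc to $c_0\beta^\omega$, where $c_0=(q_0,e_3,0)$ and $q_0$ is the initial state.

Every arc changes exactly one letter. Out-degrees are at most one, and in-degrees are finite. Along a path, $m_3$ never decreases, and it grows within any six consecutive arcs. So every vertex has finitely many ancestors.

Let $K$ be the undirected component of $w_0$. If the machine halts, then $K$ is the set of ancestors of the last vertex on the path from $w_0$, and is finite. Otherwise the arcs in $K$ change letters at arbitrarily late positions.

We also consider words whose positions hold subsets of $\Gamma$, and we identify letters with singletons. An arc between $\alpha u\gamma$ and $\alpha v\gamma$ gives two *arc words*,
$$\alpha\,\{u,v\}\,\gamma\qquad\text{and}\qquad\alpha\,\emptyset\,\gamma.$$
After its first set that contains $\beta$, an arc word continues with $\beta^\omega$. Cut it after that set. The cut words form an effectively regular language, because only track shapes, parities and zero tests have to be checked. Take a partial DFA for this language in which every transition lies on an accepting run.

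Let $\lambda_t$ be the set read by a transition $t$. Call a set *special* if it contains $\iota$ or $\beta$. Let $H$ consist of the pairs $(t,t')$ of consecutive transitions for which $\lambda_t$ is not special.

*The TBoxes.* The signature $\Sigma$ consists of a role $R$ and atomic concepts $A$, $A_u$ for $u\in\Gamma$, and $X_h,Y_h$ for $h\in H$. Abbreviate $\neg C=C\oplus\top$, $S=\exists R.\top$ and $\ell_u=\exists R.A_u$. The instances of $S$ are called *inner*. The *letters* of an individual $x$ form the set $\lambda(x)=\{u\mid x\text{ satisfies }\ell_u\}$. We use two shorthands.

- "$G$ has letters $\lambda$" stands for $G\sqsubseteq\ell_u$ for $u\in\lambda$, and $G\sqsubseteq\neg\ell_u$ for $u\notin\lambda$.
- "$G$ is followed by $\lambda$" stands for $G\sqsubseteq\forall R.\neg(\ell_u\oplus S)$ for $u\in\lambda$, and $G\sqsubseteq\forall R.\neg\ell_u$ for $u\notin\lambda$.

The second says that all inner successors have exactly the letters $\lambda$. The TBox $\mathcal T_1$ consists of the following $B$-axioms.

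- **(a)** $\exists R.A\sqsubseteq\bot$, $\ S\sqsubseteq\exists R.S$, and $A_u\sqsubseteq\neg S$ for all $u$.
- **(b)** For $h=(t,t')\in H$ and $G\in\{X_h,Y_h\}$: the concept $G$ has letters $\lambda_t$ and is followed by $\lambda_{t'}$, and $G\sqsubseteq S$. Further, $G\sqsubseteq\forall R.\neg X_g$ and $G\sqsubseteq\forall R.\neg Y_g$ for every $g\in H$ whose first component is not $t'$.
- **(c)** $S\oplus\ell_\iota\oplus\ell_\beta\oplus\bigoplus_hX_h\ \sqsubseteq\ \bigoplus_hY_h$.
- **(d)** For $u\in\{\iota,\beta\}$: the concept $\ell_u$ is followed by $\{\beta\}$, and $\ell_u\sqsubseteq\forall R.(S\oplus A_u)$.
- **(e)** $\ell_\iota\sqsubseteq\neg\ell_u$ for $u\notin\{\iota,c_0\}$, and $\ell_\beta\sqsubseteq\neg\ell_c$ for all control letters $c$.

Via Lemma 1, the TBox $\mathcal T_2$ adds only
$$A\sqcap\ell_\iota\sqsubseteq\ell_{c_0}.\tag{7}$$

For an infinite word $\Lambda$ of sets, let $\mathcal I_\Lambda$ be a path $x_1,x_2,\dots$ with one leaf attached to each $x_i$. That leaf is in $A_u$ iff $u\in\Lambda_i$, and no other atomic concepts hold anywhere. Then $\mathcal I_{w_0}\models\mathcal T_1$, and this remains true if the root is put into $A$.

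Let $\Lambda$ be an arc word, and let $t_1\cdots t_k$ be the run on its cut. A *decoration* of $\mathcal I_\Lambda$ puts each $x_i$ with non-special $\Lambda_i$ into $X_h$, into $Y_h$, or into both, where $h=(t_i,t_{i+1})$. Each of the three choices satisfies (c), and the other axioms hold by construction. So every decoration is a model of $\mathcal T_2$, with or without $A$ at the root.

**Claim 1.** In a model of $\mathcal T_1$, let $x_1,\dots,x_n$ be a path of inner individuals such that $\lambda(x_1)$ contains a control letter and differs from $\{\iota\}$. Then $\lambda(x_1)\cdots\lambda(x_n)$ is a prefix of an arc word.

*Proof of Claim.* If $\iota\in\lambda(x_1)$, then (d) and (e) give a prefix of $\{\iota,c_0\}\beta^\omega$. Otherwise $\lambda(x_1)$ is not special, by (e). By (c), every inner individual with a non-special set of letters is in some $X_h$ or $Y_h$. By (b), the path therefore follows consecutive transitions up to and including its first special set. Control letters occur only in the first position of accepted words. So the first transition leaves the initial state, and a special set on the path contains $\beta$. After that set, (d) allows only $\{\beta\}$. ◇

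**Claim 2.** If the machine halts, there is a witness.

*Proof of Claim.* For $W\subseteq\Gamma^k$ we define $D_W$ by induction on $k$. For $k=0$, put $D_{\{\varepsilon\}}=S$ and $D_\emptyset=\bot$. For $k>0$, put
$$D_W=\bigoplus_{u\in\Gamma}\Big(\exists R.(A_u\oplus D_{W_u})\oplus\exists R.A_u\oplus\exists R.D_{W_u}\Big).$$
All instances of $D_{W_u}$ are inner. In a model of $\mathcal T_1$, the concepts $A_u$ and $D_{W_u}$ are therefore disjoint, and the summand for $u$ equals $\ell_u\sqcap\exists R.D_{W_u}$. Thus, for $k>0$,
$$x\text{ satisfies }D_W\iff\big|\{u\in\lambda(x)\mid x\text{ satisfies }\exists R.D_{W_u}\}\big|\text{ is odd}.\tag{8}$$
In particular, $D_\emptyset$ is always empty. Suppose that $y$ is inner and that all inner individuals reachable from $y$, including $y$, have exactly one letter. Then (8) and (a) give
$$y\text{ satisfies }D_W\iff\text{some inner path from $y$ spells a word of }W.\tag{9}$$

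Choose $n$ such that all words in the finite set $K$ have $\beta$ at position $n$. Let $W$ be the set of their prefixes of length $n$. We show that $A\sqsubseteq\neg D_W$ is a witness. By (9), it fails in $\mathcal I_{w_0}$ with $A$ at the root, so it does not follow from $\mathcal T_1$.

Suppose that $x_1$ satisfies $A\sqcap D_W$ in a model of $\mathcal T_2$. By (7) and (8), Claim 1 applies to all inner paths from $x_1$. Start with $\alpha=\varepsilon$. As long as the current individual $x_i$ satisfies $D_{W_\alpha}$ and has a single letter $u$, move to a successor in $D_{W_{\alpha u}}$. This cannot happen $n$ times, because the resulting word of $W$ would end in $\beta$, and no arc word reaches $\beta$ through singletons alone. By (8), no set $\lambda(x_i)$ met on the way is empty. So we arrive at some $x_i$ in $D_{W_\alpha}$ with $i\le n$ and $\lambda(x_i)=\{u,v\}$.

By (8) and symmetry, $x_i$ has a successor $y$ in $D_{W_{\alpha u}}$ and none in $D_{W_{\alpha v}}$. By Claim 1, all inner individuals from $y$ onwards have exactly one letter. By (9), some inner path from $y$ spells a possibly empty word $\gamma$ with $\alpha u\gamma\in W$ and $\alpha v\gamma\notin W$.

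Now $\alpha\{u,v\}\gamma$ is a prefix of an arc word, and its last set contains $\beta$. So $\alpha u\gamma\beta^\omega$ and $\alpha v\gamma\beta^\omega$ are adjacent. The first is in $K$, and hence so is the second. This contradicts $\alpha v\gamma\notin W$. ◇

**Claim 3.** If the machine does not halt, there is no witness.

*Proof of Claim.* Suppose that $C,D$ are $B$-concepts over $\Sigma$ such that $C\sqcap D$ is satisfiable w.r.t. $\mathcal T_1$ but not w.r.t. $\mathcal T_2$. By unravelling, $C\sqcap D$ holds at the root of a tree model of $\mathcal T_1$. This model violates (7), and by (a) it can do so only at the root. So the root is in $A$ and, by (e), has letters $\{\iota\}$.

By (a) and (d), every inner node has an inner successor, and all inner nodes below the root have letters $\{\beta\}$. Each leaf carries exactly the concept $A_u$ for the letter $u$ of its parent. By (b), no $X_h$ or $Y_h$ occurs. The model is thus bisimilar to $\mathcal I_{w_0}$ with $A$ at the root.

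Write $C$ and $D$ as sums of constants, atomic concepts and quantified concepts, cancelling equal summands. At least one of them has the summand $A$, since otherwise removing $A$ from the root would give an instance of $C\sqcap D$ in a model of $\mathcal T_2$. Say that $C$ has it. Replacing $D$ by $D\oplus C\oplus\top$ does not change $C\sqcap D$, so we may assume that $D$ does not have it.

In any decoration, one of the two choices for $A$ at the root makes $C$ true there, and this choice does not affect $D$. Hence $D$ is false at the root of every decoration.

Let $f(\Lambda)\in\mathbb Z_2$ be the truth value of $D$ at the root of $\mathcal I_\Lambda$. We know that $f(w_0)=1$.

Consider any tree interpretation, and vary the atomic concepts at a single node $z$. Then the value of a $B$-concept at any node is an affine function of the label vector of $z$. This follows by induction. In the step for $\exists R.E$, at most one successor has $z$ in its subtree, so the value is either constant or equal to that of $E$ at this successor. The step for $\forall R.E$ is dual.

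An affine function sums to zero over any four vectors whose sum is zero. We use this twice.

1. Apply it to the labels $\emptyset,\{X_h\},\{Y_h\},\{X_h,Y_h\}$ at each of the finitely many decorated nodes in turn. This gives $f(\Lambda)=0$ for every arc word $\Lambda$.
2. Apply it to the labels $\emptyset,\{A_u\},\{A_v\},\{A_u,A_v\}$ at the leaf where an arc changes $u$ into $v$. This gives $f(w)=f(w')$ for adjacent vertices $w,w'$.

Thus $f=1$ on $K$. But some arc from a vertex $w\in K$ changes a position beyond the role depth of $D$. The concept $D$ cannot distinguish $w$ from the corresponding arc words, so $f(w)=0$. This is a contradiction. ◇

Claims 2 and 3, together with (F3), prove the lemma. ∎

## 5 Conclusion

Corollary 8 classifies deductive conservative extensions for all operator fragments of $\mathcal{ALC}$ with both quantifiers and both constants. The problem is

- EXPSPACE-complete for $\mathsf I$ and $\mathsf N$,
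- undecidable for $\mathsf E$, $\mathsf V$, $\mathsf M$ and $\mathsf L$,
- 2EXPTIME-complete for $\mathsf{BF}$, by [5].

All seven fragments have the same satisfiability complexity. Their ability to simulate $\mathcal{ALC}$ with fresh symbols, which drives the lower bounds in [15, 16], therefore does not give them its decision procedure for conservativity.

Without the constants, the results still cover every monotone and every affine set of operators. They leave a gap for the sets that are neither monotone, nor affine, nor functionally complete, such as implication alone or a base of the self-dual functions. There we have proved only 2EXPTIME-hardness. Future work could close this gap and extend the classification to fragments with a single quantifier.
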